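# Meta-Learning without Shuffling: The Computational Price of Mutually-Exclusive Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot classifiers are usually trained on episodes whose labels are freshly permuted, so that no single zero-shot model fits them all. Yin et al. (2020) showed that a regularizer recovers much of the accuracy lost when labels are kept fixed instead. We ask how far any method can go on fixed-label data.

For every fixed number of ways $N$ and every $\varepsilon\in(0,1/2)$, we construct a benchmark with dimension parameter $d$ that is learned in polynomial time from $2d$ fixed-label episodes. After shuffling, every polynomial-time learner needs more than $d^{(1-2\varepsilon)N}$ episodes, assuming that learning parity with noise (LPN) is hard at noise rate $d^{\varepsilon-1}$. This is nearly tight, since $O(d^N)$ episodes suffice.

For statistical query learners, no benchmark has a much larger gap. Cost $W$ with fixed labels can be simulated from shuffled episodes in $W^{O(N)}$ steps, and relative to a random oracle the exponent must be $\Omega(N)$. For learners in the generic group model, the gap can be exponential already at $N=2$.

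Finally, the two training protocols of Yin et al. are computationally incomparable. Under LPN, non-mutually-exclusive training can succeed with constant probability where mutually-exclusive training is intractable. Relative to a random oracle, the reverse also occurs, whatever regularizer is used.

## 1 Introduction

A meta-learner acquires its ability to adapt from the tasks it is trained on, so the way those tasks are assembled matters. In $N$-way classification, the usual recipe draws $N$ classes and names them $1,\dots,N$ in a new random order for each episode (Vinyals et al., 2016; Finn et al., 2017). Yin et al. (2020) explained the purpose of this step. It makes the tasks *mutually exclusive*, so that a model cannot fit them while ignoring the support set.

When each class keeps one label, standard algorithms can memorize the labels and then fail on new classes. Yin et al. repair this with an information penalty, which raises 20-way 1-shot accuracy on fixed-label Omniglot from 7.8% to 83.3%. It is natural to regard mutually-exclusive training as the ceiling for this line of work, and to expect better regularizers to reach it.

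We show that, in the worst case, it is neither a ceiling nor always reachable. The reason is computational, so it does not appear in the PAC-Bayes bound of Yin et al. A fixed label has an arbitrary name, but it tells the learner which examples from different episodes may be combined. After shuffling, the learner may have to work with products over all $N$ classes of an episode, and this can raise its cost to the $N$-th power.

This work makes three contributions:

1. We give an example in which, under low-noise LPN, shuffling raises the number of episodes needed by efficient learners from $O(d)$ to nearly $d^N$. We also give an algorithm that uses $O(d^N)$.
2. We show that the worst-case price of shuffling for a statistical query learner of cost $W$ is $W^{\Theta(N)}$. The upper bound is unconditional and the lower bound is relative to a random oracle. In the generic group model, other learners can pay exponentially more.
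3. We separate the two protocols of Yin et al. in both directions, one under LPN and the other relative to a random oracle.

All our examples are synthetic, and accuracy is always measured on novel classes.

## 2 Preliminaries

Fix $N\ge2$, $K\ge1$ and $J\ge K+1$. A *class* is a distribution over inputs. A *group* consists of $J$ independent inputs from one class, of which $K$ are support examples and the rest are queries. Yin et al. take $J=2K$. An *episode* is a list $(X_1,\dots,X_N)$ of groups, where $X_y$ carries label $y$.

A *benchmark* has training classes, divided into $N$ *pools*, and test classes. To draw a group from a pool, we pick one of its classes uniformly. A test episode presents $N$ test classes in random order, with $K$ labeled examples of each, and one query from a uniformly chosen class.

The learner knows how the benchmark is generated but not its hidden parameters. *Accuracy* is the probability of labeling the test query correctly, over all randomness. Resource bounds cover both training and prediction. Constants in asymptotic notation may depend on $N$, $J$ and other fixed parameters.

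We use one assumption and three models of computation.

**LPN($\varepsilon$).** Let $s\in\mathbb F_2^d$ be uniform. Consider samples $(a,\langle a,s\rangle+e)$, with $a$ uniform and $e\sim\mathrm{Ber}(d^{\varepsilon-1})$. The assumption is that no polynomial-time algorithm distinguishes polynomially many such samples from uniform with non-negligible advantage (Alekhnovich, 2003; Brakerski et al., 2018). A hybrid argument over rows extends this to samples $(a,Sa+e)$, where $S$ is a uniform matrix with polynomially many rows and $e$ has independent entries.

**Statistical queries** (Kearns, 1998). An SQ learner adaptively submits $q$ functions from episodes to $[-1,1]$ and receives their expectations within $\tau$. Its *cost* is $W=q/\tau^2$. This is the usual model of training with bounded, approximate expected gradients. It allows any architecture and any regularizer.

**Random oracles** (Bellare & Rogaway, 1993). The benchmark and the learner can both evaluate a uniformly random function $H$.

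**Generic groups** (Shoup, 1997). Each $b\in\mathbb F_p$ has a random encoding $[b]$. The learner is given $[1]$, and an oracle adds or subtracts encodings that it holds.

In the last two models, our lower bounds count only episodes and oracle calls. Other computation is unlimited.

## 3 The Shuffling Problem in Meta-Learning

To isolate the effect of shuffling, we first compare two protocols that differ in nothing else.

**Definition 1 (Fixed and Shuffled Episodes).** Given a permutation $\pi$, draw $X_y$ from pool $\pi(y)$, independently for $y=1,\dots,N$. In the protocol FIX, one unknown $\pi$ serves all episodes. In the protocol SHUF, $\pi$ is redrawn uniformly for each episode.

Consider classes collected from $N$ sources, one of which is slightly cleaner than the others. Let $r=\lceil\log_2^2d\rceil$ and $\eta=Nd^{\varepsilon-1}$, and let $S\in\mathbb F_2^{r\times d}$ be uniform and hidden. A class with prototype $m\in\mathbb F_2^r$ emits

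$$x=(a,b),\qquad b=Sa+m+e,\qquad a\text{ uniform in }\mathbb F_2^d. \tag{1}$$

In pool 1, $e=0$. In the other pools, the entries of $e$ are independent $\mathrm{Ber}(\eta)$. Each pool has $2^{\lfloor r/3\rfloor}$ classes with independent uniform prototypes. A test episode uses one fresh prototype from each source.

The linear encoder $z=b+Sa$ returns the prototype with probability $1-o(1)$, and all prototypes are distinct with probability $1-o(1)$. Followed by a nearest-neighbor head, this encoder solves test episodes. Followed by a lookup table, it solves FIX episodes without their support sets. So the FIX tasks are non-mutually-exclusive, whereas no zero-shot model beats chance on SHUF.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. On this benchmark, as $d\to\infty$:*

*(a) A polynomial-time learner reaches accuracy $1-o(1)$ from $2d$ FIX episodes.*

*(b) Under LPN($\varepsilon$), every polynomial-time learner that uses at most $d^{(1-2\varepsilon)N}$ SHUF episodes has accuracy at most $1/N+o(1)$.*

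*(c) Accuracy $1-o(1)$ is reachable from $O(d^N)$ SHUF episodes in polynomial time, and from $O(d)$ SHUF episodes with unlimited time.*

The proof is in Appendices A.1 and A.2. With fixed labels, the learner collects the clean source's examples and solves a linear system. After shuffling, the clean source leaves essentially one trace: no episode has an error in all $N$ groups. Errors in every group would have probability only $\tilde O(\eta^N)$ even if all sources were noisy. We show that, up to an error of this size, a shuffled episode can be generated from ordinary LPN samples.

The learner in (a) outputs $S$, which is independent of the training prototypes and their labels. It therefore benefits from fixed labels without memorizing them. Part (b) also applies on FIX data to any polynomial-time learner that is invariant to relabeling each episode, such as a prototypical network (Snell et al., 2017).

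## 4 The Limits of Non-Mutually-Exclusive Training

### 4.1 Simulating Fixed Labels

The next result limits what any SQ learner can gain from fixed labels. Its queries may depend on whole episodes, as the gradients of the meta-regularized objectives of Yin et al. do.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For any benchmark, $q$ adaptive queries of tolerance $\tau\le1/2$ can be answered from SHUF episodes so that, with probability at least $1-1/W$, all answers are valid for FIX with a single permutation $\pi$. The procedure uses $O(W^{cN})$ episodes, arithmetic operations and query evaluations, where $W=q/\tau^2$.*

Thus any guarantee that holds for every labeling and all valid answers carries over to shuffled data. The proof, in Appendix A.3, starts from a polynomial that shuffling preserves. For a function $f$ of one group,

$$\mathbb E\prod_{y=1}^N\bigl(z-f(X_y)\bigr)=\prod_{j=1}^N\bigl(z-\mathbb E_{\text{pool }j}f\bigr). \tag{2}$$

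Its roots are the pool means. The remaining work is to order them consistently across queries and to handle functions of whole episodes.

### 4.2 Lower Bounds on Simulation

The exponent in Theorem 2 has the right order, and the theorem does not extend to all black-box learners.

**Theorem 3.** *There are benchmarks with one class per pool for which the following hold.*

*(a) (Random oracle, any fixed $N$, arbitrarily large $W$.) An SQ learner of cost $W$ has accuracy $1$ from FIX. Every learner that uses $o(W^{N/6})$ SHUF episodes and oracle calls has accuracy at most $1/N+o(1)$.*

*(b) (Generic group, $N=2$, $d\to\infty$.) A $\mathrm{poly}(d)$-time learner has accuracy $1-o(1)$ from $d+1$ FIX episodes. Every learner that uses at most $2^{d/(3J)}$ SHUF episodes and group operations has accuracy at most $1/2+o(1)$.*

We prove this in Appendix A.4. In part (b), a generic group supports the linear algebra behind Theorem 1(a) but not the products behind Theorem 1(c). One coin flip per episode then makes learning intractable.

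### 4.3 Can a Regularizer Replace Mutual Exclusivity?

In Theorem 1 the pools are tied to a property of the classes. Yin et al. instead start from $C=gN$ training classes and use two protocols.

- **NME:** divide the classes into $N$ equal pools uniformly at random, once, and then use FIX.
- **ME:** for each episode, draw $N$ distinct classes uniformly from all $C$, in random order.

Neither protocol can substitute for the other.

**Theorem 4.** *Fix any $N\ge2$.*

*(a) Fix $g\ge2$ and assume LPN($\varepsilon$) for some $\varepsilon\in(0,1)$. There is a benchmark on which every polynomial-time ME learner has accuracy at most $1/N+o(1)$. With probability at least $1-g^N/\binom{gN}{N}\ge1/3$ over the pools, a polynomial-time NME learner has accuracy $1-o(1)$.*

*(b) Relative to a random oracle, for arbitrarily large $C$, there is a benchmark on which a $\mathrm{poly}(C)$-time ME learner has accuracy $1-o(1)$. Every NME learner that uses at most $2^{C/2}$ episodes and oracle calls has accuracy at most $1/N+o(1)$.*

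The proof is in Appendix A.5. The benchmark in (a) is a noiseless version of (1) with $N$ classes of pure noise added. Its success probability tends to $1-N!/N^N$ as $g$ grows, which exceeds $0.96$ for $N\ge5$.

Part (b) covers every regularizer and every task augmentation, including shuffling the NME episodes afterwards. It exploits the fact that NME never contrasts two classes from the same pool.

## 5 Related Work

Yin et al. (2020) introduced the memorization problem and the NME protocol. Rajendran et al. (2020) treat shuffling as a form of task augmentation and extend it to regression. In the other direction, pre-training with global labels often outperforms episodic training (Tian et al., 2020). Wang et al. (2021) account for this by showing that the pre-training loss bounds a meta-learning loss. These works give no computational lower bound for either protocol. Xiang & Zhou (2026) obtain a computational benefit from calibration metadata in a different multi-source model, assuming that sparse PCA is hard. We know of no earlier separation between fixed and shuffled episodes whose exponent grows with the number of ways.

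The closest technical work concerns LPN with dependent noise. The algorithm in Theorem 1(c) is the linearization of Arora & Ge (2011), analyzed for our noise distribution. Bartusek et al. (2019) prove hardness for structured noise in batches of two, given a limited number of samples. Golowich et al. (2024) and Li et al. (2025) give conditions under which batch LPN is hard with any polynomial number of samples. The former also discuss adding independent noise, which is the kind of reduction we use. Our distribution becomes easy at a polynomial sample size, and Theorem 1 nearly determines that size for every $N$.

Several other ideas are borrowed. Estimating invariants such as (2) is the standard approach to orbit recovery (Bandeira et al., 2023), and sorted projections are used by Balan et al. (2022). The reweighting in Theorem 2 is the boosting argument of Trevisan et al. (2009). Feldman & Ghazi (2017) study when queries on several examples reduce to queries on one. The moment matching in Theorem 3(a) follows the Chebyshev construction of Diakonikolas et al. (2016). Theorem 3(b) adapts secret sharing in the exponent (Peikert, 2006; Bishop et al., 2018). Hiding a key in training data is a familiar device in learning separations (Servedio, 2000).

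## 6 Conclusion and Discussion

Shuffling removes a shortcut, and it also removes the links between episodes. Under low-noise LPN, losing those links can raise the number of episodes an efficient learner needs to nearly its $N$-th power. For SQ learners, the cost can always be kept to an $O(N)$-th power. Relative to a random oracle, no treatment of non-mutually-exclusive data always matches mutually-exclusive training.

These are worst-case results. We do not show that meta-regularized MAML attains the fast rate of Theorem 1(a), or that similar gaps occur on natural images. Two questions remain open: the best constant in the exponent of Theorem 2, and whether a superpolynomial version of Theorem 3(b) follows from a standard assumption.

## A Appendix

### A.1 Algorithms for Theorem 1

It suffices to recover $S$. Adding the first two inputs of group $y$ cancels the prototype and gives a pair $(\bar a_y,\bar b_y)$ with $\bar b_y=S\bar a_y+\bar e_y$. The vectors $\bar a_y$ are uniform, and independent of each other and of the noise. For the clean pool $\bar e_y=0$. Otherwise its entries are Bernoulli with mean $\bar\eta=2\eta(1-\eta)$.

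**Fixed labels.** For each label, form the linear system given by $2d$ episodes. Return any solution of any consistent system. The clean label's system has the solution $S$. An incorrect row satisfies each equation independently with probability $1/2$. So some system has an incorrect solution with probability at most $Nr2^d2^{-2d}=o(1)$.

**Shuffled labels, unlimited time.** For each row, choose the candidate that violates the fewest equations from group 1. The correct row violates each equation with probability at most $\bar\eta=o(1)$, and any other row does so with probability $1/2$. By Hoeffding's inequality and a union bound, $16d$ episodes suffice.

**Shuffled labels, polynomial time.** Fix a row $s$, and keep only the corresponding bits of $\bar b_y$ and $\bar e_y$. Put $v_y=(\bar a_y,\bar b_y)$, $\tilde s=(s,1)$ and $V=v_1\otimes\dots\otimes v_N$. Since one group is clean,

$$\langle V,\tilde s^{\otimes N}\rangle=\prod_y\bar e_y=0.$$

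We show that the tensors from $O(d^N)$ episodes span the whole hyperplane orthogonal to $\tilde s^{\otimes N}$, except with probability $e^{-\Omega(d)}$. Gaussian elimination then finds $\tilde s^{\otimes N}$, whose entry $(i,d+1,\dots,d+1)$ is $s_i$.

Change coordinates from $v_y$ to $(\bar a_y,\bar e_y)$. The tensor space splits into blocks $U_I$ of dimension $d^{N-|I|}$, one for each $I\subseteq[N]$. The component of $V$ in $U_I$ is

$$\Bigl(\prod_{y\in I}\bar e_y\Bigr)\bigotimes_{y\notin I}\bar a_y,$$

and the hyperplane is $\bigoplus_{I\ne[N]}U_I$.

Say that an episode has type $I$ if $\{y:\bar e_y=1\}=I$. For $I\ne[N]$, this has probability at least $N^{-1}\bar\eta^{|I|}(1-\bar\eta)^N=\Omega(d^{-|I|})$. A nonzero multilinear form in at most $N$ independent uniform vectors over $\mathbb F_2$ is nonzero with probability at least $2^{-N}$.

Hence, until the $U_I$-components of type-$I$ episodes span $U_I$, each new episode enlarges their span with probability $\Omega(d^{-|I|})$. By a Chernoff bound, they span $U_I$ after $O(d^N)$ episodes, except with probability $\exp(-\Omega(d^{N-|I|}))\le e^{-\Omega(d)}$.

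A type-$I$ tensor lies in $\bigoplus_{I'\subseteq I}U_{I'}$. Induction on $|I|$ therefore shows that the span of all the tensors contains every $U_I$ with $I\neq[N]$. A union bound over the $r$ rows finishes the proof. ∎

### A.2 Proof of Theorem 1(b)

Let $L=Jr$ and $\eta_0=\eta/N=d^{\varepsilon-1}$. The noise of a shuffled episode consists of $N$ blocks $E_1,\dots,E_N\in\mathbb F_2^L$. One uniformly chosen block is zero, and the other entries are independent $\mathrm{Ber}(\eta)$. Call this law $P$.

**Lemma 1.** *If $\eta\le1/2$ and $L\eta\le1$, there is an efficiently samplable distribution $R$ such that $R*\mathrm{Ber}(\eta_0)^{NL}$ is within $e^3(L\eta)^N$ of $P$ in total variation.*

*Proof.* For real $p$, let $B_p$ be the signed measure on $\mathbb F_2$ with masses $(1-p,p)$. Then $B_p*B_{\eta_0}=B_{\eta_0+p(1-2\eta_0)}$. Set $\alpha=\eta_0/(1-2\eta_0)$ and $\beta=(N-1)\alpha$. We have $\alpha\le\beta\le\eta$ and

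$$B_{-\alpha}*B_{\eta_0}=B_0,\qquad B_\beta*B_{\eta_0}=B_\eta .$$

So the signed measure

$$\tilde R(E)=\frac1N\sum_yB_{-\alpha}^{\otimes L}(E_y)\prod_{y'\ne y}B_\beta^{\otimes L}(E_{y'})$$

has total mass one and satisfies $\tilde R*B_{\eta_0}^{\otimes NL}=P$.

Put $\rho=(1+\alpha)/(1-\beta)$ and $\gamma=\alpha/(\beta\rho)\le1/(N-1)$. Writing $|E_y|$ for Hamming weight,

$$\tilde R(E)=B_\beta^{\otimes NL}(E)\,\rho^L\,h(E),\qquad h(E)=\frac1N\sum_y(-\gamma)^{|E_y|}.$$

Here $|h|\le1$ and $\rho^L\le e^{3L\eta}\le e^3$. If some block is zero, then $Nh(E)\ge1-(N-1)\gamma\ge0$. Thus $\tilde R$ can be negative only where all $N$ blocks are nonzero, and its negative part has mass $\nu\le e^3(L\beta)^N$.

Let $R=\tilde R_+/(1+\nu)$. Then $\|R-\tilde R\|_1=2\nu$, and convolution with a probability measure does not increase this norm. To sample $R$, draw $E\sim B_\beta^{\otimes NL}$ and accept with probability $\max(h(E),0)$. Each trial succeeds with probability at least $e^{-3}$. ∎

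Now suppose a polynomial-time learner uses $n\le d^{(1-2\varepsilon)N}$ episodes. The pools have superpolynomial size, so with probability $1-o(1)$ no class is drawn twice. We may therefore give every group an independent uniform prototype.

We build a distinguisher for samples $(a,b)$, where $b$ is either uniform or equal to $Sa+e$ with noise rate $\eta_0$. To make an episode, it arranges $NJ$ samples in $N$ groups. To their $b$-parts it adds a draw from $R$ and one fresh uniform prototype per group. It trains the learner on $n$ such episodes. From one more, it takes $K$ inputs of each group as support and another input of a random group as the query. It accepts if the prediction is correct.

For uniform samples, the learner's view is independent of the correct label, so the acceptance probability is $1/N$. For LPN samples, Lemma 1 shows that the acceptance probability differs from the learner's accuracy by at most

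$$(n+1)e^3(L\eta)^N+o(1)=O(r^Nd^{-\varepsilon N})+o(1)=o(1).$$

Under LPN($\varepsilon$), the two acceptance probabilities differ negligibly. ∎

### A.3 Proof of Theorem 2

Let $\mu_j$ be the law of a group from pool $j$. Every step below uses fresh episodes. Each subroutine may fail with a small probability $p$, chosen at the end.

**One function.** Let $f$ map groups to $[-1,1]$, let $\lambda_j=\mathbb E_{\mu_j}f$, and let $F$ be the polynomial (2). For $\zeta\le1$, averaging over $O(\zeta^{-2N}\log(1/p))$ episodes gives a monic $\hat F$ with $|\hat F-F|<\zeta^N$ on $|z|\le2$.

Consider the union of the open discs of radius $\zeta$ around the $\lambda_j$. On its boundary, $|F|\ge\zeta^N$. By Rouché's theorem, each connected component contains equally many roots of $F$ and $\hat F$. Components have diameter at most $2N\zeta$. So the sorted real parts of the roots of $\hat F$ are within $2N\zeta$ of the sorted $\lambda_j$.

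**Several functions.** Given $f_1,\dots,f_t$, let $\theta_j=(\mathbb E_{\mu_j}f_i)_{i\le t}$. Draw $w$ uniformly from $[-\frac1{2t},\frac1{2t}]^t$ and put $\kappa=p/(N^2t)$. For a fixed $v\ne0$, we have $\Pr(|w\cdot v|\le\kappa\|v\|_\infty)\le2\kappa t$. So, except with probability $p$,

$$|w\cdot(\theta_j-\theta_{j'})|>\kappa\|\theta_j-\theta_{j'}\|_\infty\quad\text{whenever }\theta_j\ne\theta_{j'}.$$

On this event, $w$ and all the vectors $w+\kappa\mathbf e_i$ put the $\theta_j$ in the same order. Apply the previous step, with accuracy $\kappa\xi/2$, to $f=\sum_iw_if_i$ and to each $f+\kappa f_i$. Subtracting the sorted lists and dividing by $\kappa$ gives all the $\theta_j$ within $\xi$ in the sup norm, up to one permutation. The cost is $(t/(\xi p))^{O(N)}$.

**Adaptive group queries.** Suppose at most $Q$ functions of one group arrive adaptively, and we want their $N$ pool means within $\delta/4$. Set $\xi=\delta/(8Q)$.

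At query $t$, apply the previous step to all $t$ functions so far. Reorder the output so that its first $t-1$ coordinates are within $2\xi$ of the preceding output. This is possible because both outputs are within $\xi$ of the truth up to order. Answer with the last coordinate.

Let $\pi$ match the current output to the truth. By the triangle inequality, every answer so far is within $2Q\xi=\delta/4$ of its value under $\pi$. So at all times one permutation is valid for the entire history.

**Episode queries.** Let $\bar\mu=\frac1N\sum_j\mu_j$. We can sample it by taking the first group of a shuffled episode. The densities $\rho_j=d\mu_j/d\bar\mu$ lie in $[0,N]$. Given a query $\varphi$, we must estimate

$$\mathbb E_{\bar\mu^{\otimes N}}\Bigl[\varphi(X_1,\dots,X_N)\prod_y\rho_{\pi(y)}(X_y)\Bigr]. \tag{3}$$

Put $\delta=\tau/(2N^N(N+2))$ and start with $\psi_y\equiv1$ for each $y$. A *$y$-slice* is the function of $X_y$ obtained by fixing the other arguments of $\varphi$ to independent draws from $\bar\mu$.

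In each round, draw $\lceil\delta^{-1}\log(1/p)\rceil$ slices for each $y$. For each $y$-slice $f$, compare the group-query answer for label $y$ with a sample estimate of $\mathbb E_{\bar\mu}[\psi_yf]$ accurate to $\delta/4$. If they differ by more than $\delta$, add $\pm\delta f/2$ to $\psi_y$, with the sign of the difference. Then clip $\psi_y$ to $[0,N]$ and start a new round. Stop when a round makes no update.

Let $\pi$ be any permutation valid for the history. An update occurs only when $\pm\mathbb E_{\bar\mu}[(\rho_{\pi(y)}-\psi_y)f]>\delta/2$. It therefore lowers $\sum_y\|\rho_{\pi(y)}-\psi_y\|^2_{L^2(\bar\mu)}$ by at least $\delta^2/4$. This sum starts below $N^3$, so there are at most $4N^3/\delta^2$ updates. Consequently a budget of $Q=O(q\tau^{-3}\log(1/p))$ group queries is never exceeded.

Call a $y$-slice $f$ *bad for $j$* if $|\mathbb E_{\bar\mu}[(\rho_j-\psi_y)f]|>2\delta$. Except with probability $N^2p$ per round, the following holds for all pairs $(j,y)$: if bad slices have probability above $\delta$, one is drawn. This event does not refer to $\pi$.

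A $y$-slice that is bad for $\pi(y)$ would force an update. So in the last round, for every valid $\pi$ and every $y$,

$$\mathbb E_f\bigl|\mathbb E_{\bar\mu}[(\rho_{\pi(y)}-\psi_y)f]\bigr|\le2\delta+N\delta .$$

Replace $\rho_{\pi(y)}$ by $\psi_y$ in (3), one factor at a time. The product of the other factors is at most $N^{N-1}$, so the total change is at most $N^N(N+2)\delta=\tau/2$. We estimate the resulting expectation within $\tau/2$ by sampling.

The permutation valid at the end of the run is thus valid for all $q$ answers. There are $O(Q^2)$ failure events, each of probability $O(p)$. A suitable $p=\Theta(W^{-c'})$, with $c'$ absolute, makes their total probability at most $1/W$. Then $Q$, $1/\xi$ and $1/p$ are bounded by polynomials in $W$ of absolute degree, so the cost is $O(W^{cN})$. ∎

### A.4 Proof of Theorem 3

We first turn the problem of finding a key into a few-shot problem. Let $k$ be uniform in a finite set $\mathcal K$, and let it determine a *cue* distribution for each training class. Give all training and test classes distinct names $m_c$ of equal length. Class $c$ emits

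$$x=\bigl(u,\;w,\;H(k,w)\oplus m_c\bigr),$$

where $u$ is its cue and $w$ is a uniform string of $3\lceil\log_2|\mathcal K|\rceil$ bits. All test classes have the same constant cue. A learner that knows $k$ recovers the names and has accuracy 1.

**Lemma 2.** *Let $n\le|\mathcal K|$. Suppose that no algorithm given the cues of $n$ episodes outputs a list of $Q$ keys containing $k$ with probability above $p$. Then every learner using $n$ episodes and $Q$ oracle calls has accuracy at most $1/N+p+O(1/|\mathcal K|)$.*

*Proof.* Replace the third component of every input by an independent uniform string. The two experiments can be coupled to agree unless a string $w$ repeats or the learner calls $H(k,\cdot)$. A repeat has probability $O(n^2/|\mathcal K|^3)$. In the modified experiment the accuracy is $1/N$, and the learner's view is a randomized function of the training cues. Its calls therefore include $k$ with probability at most $p$. ∎

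**Part (a).** Let $t=\lceil N/2\rceil$, $\mathcal K=\{0,\dots,M-1\}^t$ and $\sigma=M^{-1/2}$. With $T_N$ the Chebyshev polynomial, put

$$F_k(z)=T_N(z)+\frac1{2NM}\sum_{i=0}^{t-1}k_iz^i .$$

The perturbation is at most $1/2$ in absolute value on $[-1,1]$. So $F_k$ alternates in sign at the $N+1$ extrema of $T_N$, and it has $N$ roots $\lambda_1,\dots,\lambda_N\in(-1,1)$. The cue of class $j$ is a sign with mean $\sigma\lambda_j$.

Under FIX, $N$ queries of tolerance $c_0\sigma/M$ give the roots within $c_0/M$. For a small enough constant $c_0$, this gives the coefficients of $F_k=2^{N-1}\prod_j(z-\lambda_j)$ with error below $1/(4NM)$, and hence gives $k$. The cost is $W=\Theta(M^3)$.

Under SHUF, the cues $u\in\{\pm1\}^{N\times J}$ of an episode have law

$$P_k(u)=2^{-NJ}\,\mathbb E_\pi\prod_{y,i}\bigl(1+\sigma u_{yi}\lambda_{\pi(y)}\bigr).$$

The coefficient of $\sigma^l$ is a symmetric polynomial of degree $l$ in the roots. For $l\le N-t$, it is a function of the first $N-t$ elementary symmetric polynomials, which do not depend on $k$. Hence $P_k(u)=P_0(u)+O(\sigma^{N-t+1})$.

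Since $P_0(u)=\Omega(1)$ and $2(N-t+1)\ge N+1$, we get $\chi^2(P_k\|P_0)=O(\sigma^{N+1})$. If $n,Q=o(M^{N/2})$, then $P_k^{\otimes n}$ is within $o(1)$ of $P_0^{\otimes n}$ in total variation, uniformly in $k$. A list of $Q$ keys therefore contains $k$ with probability at most $Q/M^t+o(1)=o(1)$. Lemma 2 applies, and $M^{N/2}=\Theta(W^{N/6})$. ∎

**Part (b).** Take a prime $p\in[2^d,2^{d+1}]$ and a uniform polynomial $f$ of degree less than $d$ over $\mathbb F_p$. Each input begins with a fresh uniform $t\in\mathbb F_p$. The *clean* training class emits $(t,[f(t)])$. The *noise* class emits $(t,[u])$ with $u$ fresh and uniform. The two test classes emit $(t,[f(t)+m])$, for two independent uniform offsets $m$.

Under FIX, interpolation is linear in the values, so it can be carried out on encodings. For each label, interpolate from $d$ examples and check the result on one more. With probability $1-o(1)$ this identifies the clean label. The learner can then compute $[f(t)]$ for any $t$, and hence $[m]$ for any test input.

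For SHUF, let $Q=2^{d/(3J)}$. Every encoding the learner holds represents a known affine combination of the values it received. Consider the ideal experiment that treats these values as independent formal variables. There, the learner's view is independent of $f$, the values $u$, the offsets, the shuffles and the correct answer. Its accuracy is $1/2$.

The real and ideal experiments agree unless two distinct combinations have the same true value. There are $O(Q^2)$ pairs of combinations. We may assume that all points $t$ are distinct, at a cost of $O(Q^2/p)$.

Fix an ideal view and the nonzero difference of one pair. Given the shuffles and the correct answer, its true value is an affine function of the coefficients of $f$, the values $u$ and the offsets. Unless this function is identically zero, it vanishes with probability at most $1/p$.

To be identically zero, it must involve no example from the noise class. It must also involve at least $d+1$ examples, because any $d$ evaluations of $f$ are linearly independent. At most $2J$ of these come from the test episode. So it touches at least $d/J-2$ training groups, and all of them must be clean. Each episode has exactly one clean group, placed by an independent fair coin, so this has probability at most $4\cdot2^{-d/J}$.

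The experiments therefore differ with probability $O(Q^22^{-d/J})=o(1)$. ∎

### A.5 Proof of Theorem 4

**Part (a).** Let $r=\lceil\log_2C\rceil$, let $S\in\mathbb F_2^{r\times d}$ be uniform, and fix $C$ distinct prototypes. Use (1) with $e=0$ for $C-N$ training classes and $N$ test classes. The remaining $N$ training classes emit uniform elements of $\mathbb F_2^{d+r}$.

The probability that every pool receives a noise class is

$$\frac{g^N}{\binom{gN}N}=\prod_{i=0}^{N-1}\frac{g(N-i)}{gN-i}\le\frac g{2g-1}\le\frac23 .$$

Otherwise some pool is clean, and the fixed-label algorithm of Appendix A.1 recovers $S$. Its analysis needs only that the noise is independent of $\bar a_y$.

Under ME, let $Z\in\mathbb F_2^{NJr}$ list the values $b+Sa$ in an episode. It is independent of the vectors $a$, and its law $P$ does not depend on $d$ or $S$. This law has full support, because all $N$ classes are noise classes with positive probability.

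Let $\eta_0=d^{\varepsilon-1}$. Convolution with $\mathrm{Ber}(\eta_0)^{NJr}$ is a mass-preserving linear map on a space of fixed dimension, and it tends to the identity. For large $d$, the preimage of $P$ is therefore a probability distribution. Adding a draw from it to $NJ$ LPN samples produces an ME episode exactly. Adding test prototypes to LPN samples produces a test episode up to total variation $O(\eta_0)=o(1)$. The distinguisher of Appendix A.2 now bounds the accuracy by $1/N+o(1)$. ∎

**Part (b).** We use the construction of Lemma 2. Let $\mathcal I$ be the family of $(J+1)$-element subsets of $[d]$, and let $\mathcal K=\{0,1\}^{\mathcal I}$. Let $C$ be the least multiple of $N$ that is at least $|\mathcal I|$.

Each training class $c$ has a vector $\theta_c\in\{0,1\}^d$. There is one class for each $I\in\mathcal I$, with $\theta_I=k_I\mathbf 1_I$, and the remaining classes have $\theta_c=0$. The cue is $(i,\theta_{c,i})$ for a uniform $i\in[d]$. For $A\subseteq[d]$, let $n_A$ count the classes whose vectors equal one throughout $A$. Then $n_I=k_I$ for $I\in\mathcal I$.

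*ME reveals the key.* Write $I=A\cup\{l\}$ with $|A|=J$. Let $\mathcal E_1$ be the event that the first group's cues are $(i,1)$ for $i\in A$, in increasing order. Let $\mathcal E_2$ be the event that the second group's first cue is $(l,1)$. The two groups come from distinct classes, so

$$\Pr(\mathcal E_1)=\frac{n_A}{Cd^J},\qquad \Pr(\mathcal E_2)=\frac{n_{\{l\}}}{Cd},\qquad \Pr(\mathcal E_1\cap\mathcal E_2)=\frac{n_An_{\{l\}}-n_I}{C(C-1)d^{J+1}} .$$

The numerators are integers. Estimating these probabilities within $1/(3C^2d^{J+1})$ therefore determines $k_I$. By Hoeffding's inequality, $\mathrm{poly}(C)$ episodes give the whole key with probability $1-o(1)$.

*NME hides the key.* Condition on the pools and their labels, which are independent of $k$. The groups of an episode are then independent, and each group's cues involve at most $J$ coordinates. By inclusion–exclusion, their law is determined by the counts $n_A$ with $|A|\le J$, taken within each pool. Given these counts, the cues of any number of episodes are independent of $k$.

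The counts take at most $(C+1)^{N(d+1)^J}$ values, which is $2^{o(C)}$ because $C=\Theta(d^{J+1})$. For each value, a list of $Q$ keys covers at most $Q$ of the $2^{|\mathcal I|}$ equally likely keys. So the list contains $k$ with probability at most $Q\,2^{o(C)-|\mathcal I|}$. This is $o(1)$ for $Q\le2^{C/2}$, and Lemma 2 completes the proof. ∎
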